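# STRATIFIED DIFFUSION SAMPLING WITH EXACT MARGINALS AND NO EXTRA NETWORK CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative recommender fills a slate by running its sampler $q$ times. If the runs are independent, a category of constant probability receives its share of the slots only to within order $\sqrt q$. We reduce this error by coupling the noise that the runs inject. The construction applies to DDPM-type samplers, learned or discretized, with outputs in the unit ball. Every run keeps exactly its original law, none is discarded, and the network is called no more often than before.

For an exact sampler on a catalog with weights $p_i$, the count of every set of items has variance $\tilde O(\sum_i\min\{1,qp_i\})$, in any dimension and for any embeddings. Up to logarithms and a change of slate size, no coupling does better for any user whose weights are at most $1/2$. For an exact sampler on any target whose support has covering dimension $k>2$, Lipschitz averages converge at the rate $\tilde O(q^{-1/2-1/k})$, which is optimal for randomized quadrature. A sampler at squared Hellinger distance $\delta$ from exactness adds $\tilde O(q\delta)$ to the variance of a sum. The coupling is defined in continuous time, and we do not bound its arithmetic cost.

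## 1 INTRODUCTION

Generative recommenders sample because a user may have several interests. Anonymous (2027) split a sampler's variability into a part carried by the seed and a part injected along the path. They tune the injected part for each user, seeking more diverse recommendations without losing accuracy, in particular when several items are predicted together.

Their marginal-preservation theorem limits what tuning can do. With exact fields, all stochasticity levels produce the same law, so a slate of independent draws has the same distribution at every level. Any improvement that leaves the law of each draw unchanged must come from dependence between the draws. We ask how much dependence can achieve, and whether a sampler can achieve it without knowing the user's distribution.

Existing methods each give something up. Repulsive guidance changes the law of the draws (Corso et al., 2024; Azangulov et al., 2026). Coupling the seeds preserves it (Jia et al., 2026), but we show that a coupling fixed in advance can fail on a three-item user. Thinning discards most of what it generates (Dwivedi & Mackey, 2024). App. A discusses these and related methods.

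Injected noise has an advantage over the seed: it arrives gradually. While a run is still choosing between two categories, other runs can be given noise that cancels its fluctuations. Each run still sees a Brownian motion. Our contributions are the following.

- **A coupling that changes no single draw.** It uses $q$ runs for $q$ outputs, needs no labels or derivatives of the network, and never more than doubles a variance (Thm. 6).
- **A dimension-free guarantee.** For a nearly exact sampler, the coupling stratifies every bounded statistic that is decided well within the first $\log q$ nats of the generative process, without being told the statistic (Thm. 7(a)).
- **Near-optimal rates.** For exact samplers, the same rule is optimal up to logarithms on catalogs and on Lipschitz statistics (Thm. 7(b,c), Cor. 8, Prop. 9(a)).
- **A separation from fixed seed couplings.** In dimension $d\gg q$, each such coupling leaves variance about $q/4$ on some three-item user for whom ours leaves $O(\log^4q)$ (Prop. 9(b)).

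## 2 PROBLEM FORMULATION

We fix a user and drop the history from the notation. We work at the DDPM level, where the sampler reverses the noising process. On the variance-preserving path $x_t=\alpha x_0+\beta x_1$, put $\tau=\beta^2/\alpha^2$ and $Y=\beta x_t/\alpha^2$. The sampler becomes a Brownian motion whose drift is the denoiser (Montanari, 2023).

**Definition 1 (Run).** *Fix a horizon $\bar\tau<\infty$. A run solves*

$$\mathrm dY_\tau=\hat m_\tau\,\mathrm d\tau+\mathrm dW_\tau,\qquad Y_0=0\in\mathbb R^d,\qquad 0\le\tau\le\bar\tau. \tag{1}$$

*The drift is bounded. It is either $\hat m(\tau,Y_\tau)$ for a locally Lipschitz network $\hat m$, or the network's value at the latest point of a finite grid. A readout maps the path, and possibly private randomness, to an output $X$ in the unit ball. We write $Q$ for the law of $(Y,X)$ and $p$ for the law of $X$.*

Let $P_x$ be the law of $Y_\tau=\tau x+Z_\tau$, where $Z$ is a Brownian motion. Let $P$ be the law of $(Y,X)$ when $X\sim p$ and $Y\sim P_X$. The *defect* of the sampler is

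$$\delta=H^2(P,Q)=\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2. \tag{2}$$

The *exact sampler* uses the posterior mean $m(\tau,y)=\mathbb E_P[X\mid Y_\tau=y]$, and its readout continues the SDE to infinity. It has $\delta=0$ for every $\bar\tau$.

**Definition 2 (Imbalance).** *A slate is a random list $X^1,\dots,X^q$ whose entries each have law $p$. Repeats are allowed. Its imbalance in a statistic $f$ is*

$$\mathcal V(f)=\operatorname{Var}\Big(\sum_{j=1}^qf(X^j)\Big).$$

All slates have the same expected score under any metric that adds over draws. They differ in their imbalance, which is $q\operatorname{Var}_pf$ for independent draws. When $f$ indicates a category, $\mathcal V(f)$ is the mean squared error of that category's count, a measure of calibration in the spirit of Steck (2018).

Imbalance also determines pairwise diversity. On a catalog with weights $p_i$, the expected number of ordered duplicate pairs is $\sum_i\mathcal V(\mathbf 1_{\{i\}})+q^2\sum_ip_i^2-q$.

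The usual training and discretization errors control the defect.

**Proposition 3 (Size of the defect; Proof in App. D.1).** *Let the user's true law $p^\star$ be supported on a finite catalog in the unit ball, and define $P^\star,m^\star$ from it. Suppose that under $P^\star$ the readout misses $X$ with probability at most $e$. Then*

$$H^2(p,p^\star)\le\delta^\star,\qquad\delta\le4\delta^\star,\qquad\text{where}\quad\delta^\star=4e+\mathbb E_{P^\star}\!\int_0^{\bar\tau}|\hat m_\tau-m^\star_\tau|^2\,\mathrm d\tau.$$

*For the network $m^\star$ on the grid $1+\tau_k=(1+\gamma)^k$, the last term is at most $\gamma(1+2\operatorname{Ent}(p^\star))$, where $\operatorname{Ent}$ is Shannon entropy.*

Throughout, $q\ge2$ and $\ell=\lceil\log_2q\rceil$. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of $\ell$.

## 3 THE COUPLED SAMPLER

### 3.1 Balancing the Injected Noise

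Suppose a noise increment $\xi_j$ in run $j$ moves a vector of statistics by $V_j\xi_j$. We want every $\xi_j$ to be standard Gaussian while $\sum_jV_j\xi_j$ stays small. The following lemma is a block form of known results on vector colorings (App. A).

**Lemma 4 (Balancing covariance; Proof in App. B.1).** *Let $V=(V_1,\dots,V_n)$, where each block has $d$ columns and operator norm at most $1$. There is a positive definite matrix $\Gamma(V)$, smooth in $V$, whose diagonal blocks are $I_d$ and which satisfies*

$$\Gamma\preceq2I,\qquad V\Gamma V^\top\preceq2I. \tag{3}$$

Different runs may make their decisions at very different values of $\tau$. We therefore give each run its own clock, which slows down while that run is deciding.

Let $\sigma(\tau,y)$ be a smooth bounded matrix function with $d$ columns, and let $T\le\bar\tau$ be a stopping time of the path. For run $j$, put $\sigma_j=\sigma(\tau_j,Y^j)$ before its time $T$ and $\sigma_j=0$ afterwards. Set

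$$\rho_j=\big(\|\sigma_j\|_F^2+1/\bar\tau\big)^{-1},\qquad V_j=\sqrt{\rho_j}\,\sigma_j.$$

In a common time $s$, with $\mathbf B$ a Brownian motion, the runs that have not reached $\bar\tau$ follow

$$\mathrm d\tau_j=\rho_j\,\mathrm ds,\qquad\mathrm dY^j=\rho_j\hat m^j\,\mathrm ds+\sqrt{\rho_j}\,\big(\Gamma(V)^{1/2}\mathrm d\mathbf B\big)_j. \tag{4}$$

The readouts use independent private randomness. For a discretized sampler, the network is still called only when a run reaches one of its grid points.

We say that a continuous increasing adapted process $K$, with $K_0=0$, has *potential at most $b$* if $\mathbb E[K_{\bar\tau}-K_S\mid\mathcal F_S]\le b$ for every stopping time $S\le\bar\tau$.

**Lemma 5 (Balanced runs; Proof in App. B.2).** *Couple $n\le q$ runs by Eq. (4).*

*(i) Every run has law $Q$.*

*(ii) For square-integrable $F(Y,X)$, we have $\operatorname{Var}\sum_jF(Y^j,X^j)\le2n\operatorname{Var}_QF$.*

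*(iii) Suppose $\int_0^{\tau\wedge T}\|\sigma\|_F^2$ has potential at most $b$ under $Q$. For a fixed vector $c$, let $G^j$ be the value of $G=\int_0^Tc^\top\sigma\,\mathrm dW$ on run $j$. Then $\operatorname{Var}\sum_jG^j\le C(1+b\ell)|c|^2$.*

### 3.2 What to Balance

The ideal quantities to balance are the posterior probabilities of categories, which the network does not supply. We build a substitute from the outputs $x_1,\dots,x_n$ already completed, called *anchors*.

The *surrogate* $\tilde P$ draws a uniform index $I$ and then a path from $P_{x_I}$. Its posterior and denoiser are explicit:

$$w_a(\tau,y)\propto\exp\big(\langle x_a,y\rangle-\tau|x_a|^2/2\big),\qquad\tilde m=\sum_aw_ax_a.$$

Its likelihood ratio against the sampler involves only network values that the run computes anyway:

$$\Lambda_\tau=\frac{\mathrm d\tilde P}{\mathrm dQ}\Big|_{\mathcal F_\tau}=\exp\Big(\int_0^\tau\langle\tilde m-\hat m,\mathrm dW\rangle-\frac12\int_0^\tau|\tilde m-\hat m|^2\Big).$$

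We use the surrogate until it can be told apart from the sampler, that is, until

$$T=\bar\tau\wedge\inf\{\tau:\Lambda_\tau\notin(1/2,2)\}. \tag{5}$$

The anchors form a tree rooted at $x_1$. Let $D_a$ consist of $a$ and its descendants. We balance the surrogate masses of these subtrees, so $\sigma$ has one row for each $a\ne1$:

$$\sigma_a=\nabla_y\sum_{b\in D_a}w_b=\sum_{b\in D_a}w_b\,(x_b-\tilde m)^\top. \tag{6}$$

**Algorithm 1 (Coupled slate).** Run the sampler once and make its output the root. Then, for each power of two $n<q$ in increasing order:

1. Take the $n$ completed outputs as anchors.
2. Perform $\min\{n,q-n\}$ new runs, coupled by Eqs. (4)–(6).
3. For each new run, independently draw a parent from its weights $w(T,Y_T)$, and attach its output to that parent.

Return all $q$ outputs.

**Theorem 6 (Marginal preservation; Proof in App. C.1).** *For every sampler in Def. 1, each run of Algorithm 1 has law $Q$, even conditionally on the earlier batches. For every $f\in L^2(p)$,*

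$$\mathcal V(f)\le2q\operatorname{Var}_pf.$$

This statement does not require the network to be accurate.

## 4 WHAT THE COUPLING DELIVERS

### 4.1 The Stratification Theorem

Let $L_\tau(x)=\mathrm dP_x/\mathrm dP|_{\mathcal F_\tau}$, the density of the posterior with respect to $p$. Thus $\log L_\tau(X)$ is the information that the path has revealed about its output by time $\tau$. Define

$$\operatorname{mmse}_f(\tau)=\mathbb E_P\operatorname{Var}_P\big(f(X)\mid Y_\tau\big),\qquad\kappa_n(\tau)=\mathbb E_P\min\{1,L_\tau(X)/n\}.$$

The first quantity is small once $f$ has been decided. The second is small while the information revealed is well below $\log n$. Finally, let $\mathcal N(r)$ be the least number of Borel sets of diameter at most $r$ that partition the support of $p$.

**Theorem 7 (Stratification; Proof in App. C.2).** *For every sampler in Def. 1, in every dimension, Algorithm 1 satisfies all of the following.*

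(a) Bounded statistics. *For every $f$ with values in $[0,1]$,*

$$\mathcal V(f)\le C\ell^3\Big(\sum_{n=1}^q\inf_{\tau\le\bar\tau}\big[\operatorname{mmse}_f(\tau)+\kappa_n(\tau)\big]+q\delta\Big).$$

(b) Catalogs. *Suppose $p$ has finite support with weights $p_i$, and that under $P$ some function of the path equals $X$ with probability at least $1-\delta-1/q$. For every $f$ with values in $[0,1]$,*

$$\mathcal V(f)\le C\ell^4\Big(\sum_i\min\{1,qp_i\}+q\delta\Big).$$

(c) Lipschitz statistics. *If $\bar\tau\ge q$, then for every $1$-Lipschitz $f$,*

$$\mathcal V(f)\le C\ell^5\Big(\int_0^2\min\{q,\mathcal N(r)\}\,r\,\mathrm dr+q\delta\Big).$$

The decoding hypothesis in (b) holds for every deterministic readout, because an event that is null under $Q$ has $P$-probability at most $\delta$. It also holds for the exact sampler once $\bar\tau$ is large enough. The bounds do not deteriorate as $\bar\tau$ grows.

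**Corollary 8 (Beyond the Monte Carlo rate; Proof in App. C.3).** *Use the exact sampler with $\bar\tau\ge q$.*

*(a) If $\mathcal N(r)\le Ar^{-k}$ on $(0,2]$ with $k>2$, then $\frac1q\sum_jf(X^j)$ has root mean squared error $O_{A,k}(\ell^{5/2}q^{-1/2-1/k})$ for every $1$-Lipschitz $f$.*

*(b) For every fixed $p$ on the unit ball and every $f\in L^2(p)$, we have $\mathcal V(f)=o(q)$.*

Part (a) needs no density, smoothness or manifold structure. Its exponent is optimal: for the uniform law on a $k$-dimensional cube, every randomized method using $q$ function values has error of order at least $q^{-1/2-1/k}$ on some $1$-Lipschitz function (Bakhvalov, 1959).

### 4.2 Which Users Gain

On a catalog, the user enters through $\sum_i\min\{1,qp_i\}$. For a user with $M$ relevant items this is at most $M$, however long the slate. For Zipf weights with exponent $\alpha>1$ it is $O_\alpha(q^{1/\alpha})$. For a user spread evenly over more than $q$ items it equals $q$, and the bound gives no gain. This dependence on the user is unavoidable.

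**Proposition 9 (Limits; Proof in App. D.2).**

(a) Any coupling. *Let $p$ have finite support with all $p_i\le1/2$. For every $q$ there is a size $q'\le2q$ at which every slate has a set of items $\mathcal C$ with*

$$\mathcal V(\mathbf 1_{\mathcal C})\ge\frac1{128}\sum_i\min\{1,qp_i\}.$$

(b) Fixed seed couplings. *Fix any joint law of $q$ seeds with $\mathcal N(0,I_d)$ marginals. There is a unit vector $v$ for which the exact probability-flow ODE for $p=\frac14\delta_{-v}+\frac12\delta_0+\frac14\delta_v$, started from these seeds, has*

$$\mathcal V(\mathbf 1_{\{0\}})\ge q/4-Cq^2/d.$$

Part (a) holds even for a method that knows $p$. In part (b), $q/4$ is the imbalance of independent draws. For the same user, Algorithm 1 with the exact sampler achieves $O(\ell^4)$.

## 5 CONCLUSION

Injected noise can make a slate represent its user nearly as well as any coupling can, while leaving the law of each draw unchanged. One rule does this for all users, and the size of the gain is determined by the user's distribution.

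The result has limits. It concerns the DDPM level, and the logarithmic factors make the bounds informative only for large $q$. The defect $\delta$ caps the guaranteed gain for an inexact network. Part (a) of Thm. 7 gives nothing for statistics decided after more than about $\log q$ nats. We have not analyzed the numerical simulation of Eq. (4), and we report no experiments.

## A RELATED WORK

**Diverse Generation.** Corso et al. (2024) add a repulsive potential, and propose learning one when marginals must be preserved. Azangulov et al. (2026) target a batch law tilted by its variance. Vinograd et al. (2026) use divergence-free guidance from an exact initialization, with a marginal bias that accumulates along the path. Jia et al. (2026) preserve marginals by coupling seeds, and Prop. 9(b) applies to any such coupling chosen independently of the target. Castres Saint Martin et al. (2026) study pooled independent draws in diffusion recommenders. Arithmetic sampling stratifies autoregressive models using their explicit conditional probabilities (Vilnis et al., 2023). We know of no earlier diffusion sampler that combines exact marginals with the rates of Thm. 7.

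**Faster Than Monte Carlo.** Scrambled nets have variance $o(1/q)$ for averages of square-integrable functions on a cube (Owen, 1997). Cor. 8(b) is the analogue for diffusion samplers. Correlating copies of a Markov chain according to their current states is the idea behind Array-RQMC and sequential quasi-Monte Carlo (L'Ecuyer et al., 2008; Gerber & Chopin, 2015), which sort the states in the ambient space. Determinantal sampling gives error $q^{-1/2-1/(2d)}$ with weighted points (Bardenet & Hardy, 2020). Control neighbors attain the exponent of Cor. 8(a) by reweighting independent draws (Leluc et al., 2025), which improves an estimate but leaves the slate unchanged.

Selection after sampling is necessarily costly. A rule that sees only $M$ independent draws and preserves marginals for every $p$ gives an unbiased estimator of $\mathbb E_pf$. Hence it has $\mathcal V(f)\ge q^2\operatorname{Var}_pf/M$ (Halmos, 1946).

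**Tools.** Balancing by correlated martingale increments comes from survey sampling and discrepancy theory (Deville & Tillé, 2004; Bansal, 2010; Bansal & Garg, 2017). Lemma 4 is a block version of the vector Komlós theorem (Nikolov, 2013). Its two bounds parallel those of Harshaw et al. (2024), and Chewi et al. (2022) study Gaussian couplings as a form of balancing. The truncation in Lemma 10 is the soft-covering argument (Han & Verdú, 1993). The time $T$ corresponds to the collapse of an empirical diffusion model (Biroli et al., 2024). The new steps are the separate clocks, the surrogate tree, and the use of exact marginals to analyze a coupling that depends on its own earlier outputs.

## B PROOFS OF THE LEMMAS

### B.1 Proof of Lemma 4

Maximize $\log\det\Gamma-\frac12\operatorname{tr}(V\Gamma V^\top)$ over positive definite matrices with diagonal blocks $I_d$. This set is bounded and convex. The objective has negative definite Hessian and tends to $-\infty$ at the boundary. The maximizer is therefore unique, and it is smooth in $V$ by the implicit function theorem.

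Stationarity gives $\Gamma^{-1}=\Theta+\frac12V^\top V$ with $\Theta$ block diagonal. By the Schur complement formula, $(\Gamma^{-1})_{jj}\succeq(\Gamma_{jj})^{-1}=I_d$. Hence $\Theta_j\succeq I_d-\frac12V_j^\top V_j\succeq\frac12I_d$. It follows that $\Gamma\preceq2(I+V^\top V)^{-1}$, which implies both bounds. □

### B.2 Proof of Lemma 5

**Existence and marginals.** There are finitely many instants at which a run reaches $T$, a grid point or $\bar\tau$. Between them, Eq. (4) has bounded, locally Lipschitz coefficients, so it has a unique strong solution. Each $\rho_j$ is bounded above and away from zero.

The martingale part of $Y^j$ has quadratic variation $\tau_j(s)I_d$. By Lévy's characterization, it is a Brownian motion $W^j$ in the clock $\tau_j$. Thus $Y^j$ solves Eq. (1), whose solution is strong and unique. This proves (i).

**General statistics.** First let $F$ depend only on the path. Martingale representation gives $F=\mathbb EF+\int\langle g,\mathrm dW\rangle$. Stack the vectors $\sqrt{\rho_j}\,g^j$ into $\mathbf g$. Itô's isometry and Eq. (3) give

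$$\operatorname{Var}\sum_jF^j=\mathbb E\int\mathbf g^\top\Gamma\mathbf g\,\mathrm ds\le2\sum_j\mathbb E\int|g^j|^2\,\mathrm d\tau_j=2n\operatorname{Var}F.$$

For general $F$, apply this to $\mathbb E[F\mid Y]$. The independent readouts add $n\,\mathbb E\operatorname{Var}(F\mid Y)$, which proves (ii).

**Balanced statistics.** If $K$ has potential at most $b>0$, then

$$\Pr(K_{\bar\tau}\ge2bk)\le2^{-k},\qquad k=0,1,\dots \tag{7}$$

This follows by applying the conditional Markov inequality each time $K$ reaches a multiple of $2b$.

Run $j$ ends at the common time $s_j=1+\int_0^T\|\sigma_j\|_F^2\,\mathrm d\tau$. Eq. (7) and a union bound give $\mathbb E\max_js_j\le1+2b(\ell+2)$. Since $\sum_jG^j=\int c^\top V\Gamma^{1/2}\mathrm d\mathbf B$, Eq. (3) bounds its variance by $2|c|^2\,\mathbb E\max_js_j$. □

### B.3 How Long the Surrogate Lasts

Consider one run in a batch with $n$ anchors, and let $J$ be its parent. For a statistic $f$, put $\tilde u=\sum_aw_af(x_a)$. For an interval $\mathsf I$, put

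$$\mathcal E_{\mathsf I}=\int_{\mathsf I\cap[0,T]}|\hat m-\tilde m|^2\,\mathrm d\tau,\qquad\mathcal U_{\mathsf I}=\int_{\mathsf I\cap[0,T]}|\nabla\tilde u|^2\,\mathrm d\tau.$$

We write $\tilde{\mathbb E}$ for expectation under $\tilde P$.

**Lemma 10 (Tracking).** *Conditionally on the earlier batches:*

*(i) If $\xi\ge0$ depends on the path up to $T$ and on an anchor index, then $\mathbb E\,\xi(Y,J)\le2\,\tilde{\mathbb E}\,\xi(Y,I)$.*

*(ii) Under $Q$, the processes $\int_0^{\tau\wedge T}\|\sigma\|_F^2$ and $\mathcal E_{[0,\tau]}$ have potential at most $4\ell$ and $3$. If $f$ has oscillation at most $2$, then $\mathcal U_{[0,\tau]}$ has potential at most $4$.*

*After averaging over the earlier batches:*

*(iii) For $\tau\le\bar\tau$, we have $\Pr(T<\tau)+\mathbb E\,\mathcal E_{[0,\tau]}\le C(\delta+\kappa_n(\tau))$.*

*Proof.* (i) On $\mathcal F_T$ we have $\mathrm dQ/\mathrm d\tilde P=1/\Lambda_T\le2$, and $w_a(T,Y_T)=\tilde P(I=a\mid\mathcal F_T)$.

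(ii) Under $\tilde P$, the mass $w(D_a)$ is a martingale in $[0,1]$ with quadratic variation $\int|\sigma_a|^2$. Its expected remaining variation at a stopping time $S\le T$ is at most its current value. These values sum to at most $\ell$, because the tree has depth at most $\ell$. Likewise, the expected remaining variation of $\tilde u$ is at most $1$. Passing from $\tilde P$ to $Q$, conditionally on $\mathcal F_S$, costs a factor $\Lambda_S/\Lambda_T\le4$.

Before $T$, we have $\mathrm d\mathcal E=\Lambda^{-2}\mathrm d\langle\Lambda\rangle\le4\,\mathrm d\langle\Lambda\rangle$. The stopped $Q$-martingale $\Lambda$ stays in an interval of length $3/2$, so $\mathcal E$ has potential at most $9/4$.

(iii) Fix a path, and let $\bar L=\frac1n\sum_aL_\tau(x_a)$, which is $\mathrm d\tilde P/\mathrm dP$ on $\mathcal F_\tau$. Write $\bar L-1=\xi+\xi'$, where $\xi$ and $\xi'$ are the centered averages of $L_\tau\mathbf 1\{L_\tau\le n\}$ and $L_\tau\mathbf 1\{L_\tau>n\}$. We apply Thm. 6 to the anchors; its proof does not use the present lemma. This gives

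$$\mathbb E\xi^2\le\frac2n\int_{L_\tau\le n}L_\tau^2\,\mathrm dp,\qquad\mathbb E|\xi'|\le2\int_{L_\tau>n}L_\tau\,\mathrm dp.$$

Moreover,

$$\big(\sqrt{\bar L}-1\big)^2\le\min\{|\bar L-1|^2,|\bar L-1|\}\le4\xi^2+2|\xi'|.$$

Integrating over the path under $P$ gives $\mathbb EH^2(\tilde P,P)\le8\kappa_n(\tau)$ on $\mathcal F_\tau$. The triangle inequality and data processing then give

$$\mathbb E\big(\sqrt{\Lambda_{T\wedge\tau}}-1\big)^2\le2\delta+16\kappa_n(\tau).$$

On $\{T<\tau\}$, the square on the left is at least $1/12$. Also $\mathbb E\,\mathcal E_{[0,\tau]}\le4\,\mathbb E(\Lambda_{T\wedge\tau}-1)^2$, which is at most $24$ times the left side. □

## C PROOFS OF THE THEOREMS

### C.1 Proof of Theorem 6

Condition on the earlier batches. The function in Eq. (6) is then smooth and bounded, so Lemma 5(i) gives every new run the law $Q$. Each batch sum therefore has a deterministic conditional mean, and the centered batch sums are martingale differences. Their variances add. Lemma 5(ii) bounds each by twice the batch size times $\operatorname{Var}_pf$. □

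### C.2 Proof of Theorem 7

In all three parts, $f$ has oscillation at most $2$.

**Reduction to one run.** Consider a batch with $n$ anchors. For $a\ne1$, let $c_a$ be $f(x_a)$ minus the value of $f$ at its parent. Telescoping along the tree gives

$$\tilde u=f(x_1)+\sum_{a\ne1}c_a\,w(D_a),\qquad\text{so}\qquad\nabla\tilde u=\sigma^\top c.$$

Since $\tilde u$ is a $\tilde P$-martingale, $\mathrm d\tilde u=\langle\nabla\tilde u,\mathrm dY-\tilde m\,\mathrm d\tau\rangle$. The balanced statistic of Lemma 5(iii) is therefore

$$G=\tilde u_T-\tilde u_0-A,\qquad A=\int_0^T\langle\nabla\tilde u,\hat m-\tilde m\rangle\,\mathrm d\tau.$$

Averaging over the run and the earlier batches, define

$$\alpha_n=\mathbb E\big(f(X)-f(x_J)\big)^2,\qquad\beta_n=\mathbb EA^2.$$

Split $f(X)=G+(f(X)-G)$ and condition on the earlier batches. By Lemmas 5(iii) and 10(ii), the sum of the $G^j$ has variance at most $C\ell^2|c|^2$.

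The remainder equals $f(X)-\tilde u_T+A$ up to the conditional constant $\tilde u_0$. Jensen's inequality over $J$ gives $\mathbb E(f(X)-\tilde u_T)^2\le\alpha_n$. By Lemma 5(ii), the sum of the remainders has expected conditional variance at most $4n(\alpha_n+\beta_n)$.

Each $c_a$ is the difference between an earlier run and its parent. Hence $\mathbb E|c|^2=\sum_{n'<n}n'\alpha_{n'}$, where $n'$ ranges over powers of two. Summing over the $\ell$ batches gives

$$\mathcal V(f)\le1+C\sum_{n=1,2,4,\ldots<q}n\big(\ell^3\alpha_n+\beta_n\big). \tag{8}$$

**A product bound.** By Cauchy–Schwarz, the contribution of an interval $\mathsf I$ to $A$ has square at most $\mathcal U_{\mathsf I}\mathcal E_{\mathsf I}$. By Lemma 10(ii) and Eq. (7), both factors have bounded fourth moments, and both are at most $C\ell$ outside an event of probability $q^{-4}$.

More generally, if $\mathcal U_{\mathsf I}\le b$ outside an event of probability $Cq^{-4}$, Cauchy–Schwarz on that event gives

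$$\mathbb E[\mathcal U_{\mathsf I}\mathcal E_{\mathsf I}]\le b\,\mathbb E\,\mathcal E_{\mathsf I}+Cq^{-2}. \tag{9}$$

The same holds with the two factors exchanged.

**Part (a).** Fix $\tau\le\bar\tau$, and put

$$u=\mathbb E_P[f(X)\mid Y_\tau],\qquad\theta=\operatorname{mmse}_f(\tau)+\kappa_n(\tau)+\delta.$$

We have $z\min\{1,z/n\}\ge z^2/(z+n)$, and the right side is convex. Jensen's inequality gives $\kappa_n(\tau)\ge1/(n+1)$, so $\theta\ge1/q$.

Every anchor has law $p$, so

$$\mathbb E\,\tilde{\mathbb E}\big(f(x_I)-u\big)^2=\operatorname{mmse}_f(\tau). \tag{10}$$

Lemma 10(i) then gives $\mathbb E[(f(x_J)-u)^2;\,T\ge\tau]\le2\theta$. The pointwise inequality

$$\mathrm dQ\le2\,\mathrm dP+2\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2 \tag{11}$$

gives $\mathbb E(f(X)-u)^2\le2\theta$. Together with $\Pr(T<\tau)\le C\theta$, these bounds show that $\alpha_n\le C\theta$.

For $\beta_n$, split time at $\tau$. Lemma 10(iii) gives $\mathbb E\,\mathcal E_{[0,\tau]}\le C\theta$. On the later interval, Lemma 10(i) and Itô's isometry give

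$$\mathbb E\,\mathcal U_{[\tau,\bar\tau]}\le2\,\mathbb E\,\tilde{\mathbb E}\big(f(x_I)-\tilde u_\tau\big)^2\le2\operatorname{mmse}_f(\tau).$$

The last step uses Eq. (10) and the optimality of the conditional mean $\tilde u_\tau$ under $\tilde P$. Applying Eq. (9) on each interval, with $b=C\ell$, gives $\beta_n\le C\ell\theta$.

Let $\phi(n)$ be the infimum of $\theta$ over $\tau$. It is nonincreasing, so $n\phi(n)\le2\sum_{n/2<n'\le n}\phi(n')$. Also $\phi(1)\ge1/2$. Eq. (8) now proves (a).

**Part (b).** Take $\tau=\bar\tau$ in (a). Since $Y_{\bar\tau}$ is sufficient for $X$ under $P$, the decoding hypothesis gives $\operatorname{mmse}_f(\bar\tau)\le\delta+1/q$.

A posterior probability is at most $1$, so $L_{\bar\tau}\le1/p_i$ at item $i$. Hence $\kappa_n(\bar\tau)\le\sum_i\min\{p_i,1/n\}$. The claim follows from

$$\sum_{n\le q}\min\{p_i,1/n\}\le(1+\ln q)\min\{1,qp_i\},\qquad\sum_i\min\{1,qp_i\}\ge1.$$

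**Part (c).** Put

$$\mathcal J=\delta+\int_0^2\min\{1,\mathcal N(r)/n\}\,r\,\mathrm dr,$$

so that $\mathcal J\ge2/q$. We prove $\alpha_n\le C\ell\mathcal J$ and $\beta_n\le C\ell^3\mathcal J$. Substituting these into Eq. (8) gives (c).

*Step 1: information and covering.* Partition the support into $\mathcal N(r)$ cells of diameter at most $r$, and let $\tau=r^{-2}$. Let $x$ lie in a cell $O$ of positive mass, with mean $x_O$. Under $P_x$, Jensen's inequality gives

$$\frac1{L_\tau(x)}=\int e^{\langle x'-x,Z_\tau\rangle-\tau|x'-x|^2/2}\,p(\mathrm dx')\ge p(O)\,e^{\langle x_O-x,Z_\tau\rangle-1/2}.$$

Thus $\mathbb E_{P_x}L_\tau(x)\le3/p(O)$, and $\kappa_n(r^{-2})\le\min\{1,3\mathcal N(r)/n\}$.

Set $\tau_k=4^k$ for $0\le k\le K=\lfloor\log_4q\rfloor$. All these times are at most $\bar\tau$. Lemma 10(iii) and the monotonicity of $\mathcal N$ give

$$4^{-K}+\sum_{k=0}^K4^{-k}\Big(\Pr(T<\tau_k)+\mathbb E\,\mathcal E_{[0,\tau_k]}\Big)\le C\mathcal J. \tag{12}$$

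Let $\Delta(x)$ be the distance from $x$ to the nearest anchor. By Thm. 6 and Chebyshev's inequality, a cell $O$ contains no anchor with probability at most $2/(np(O))$. The output $X$ is independent of the anchors, so $\Pr(\Delta(X)>r)\le2\mathcal N(r)/n$. Integrating gives $\mathbb E\Delta(X)^2\le4\mathcal J$.

*Step 2: locating the run.* Let $\hat x_k$ be the anchor nearest to $Y_{\tau_k}/\tau_k$. Fix $x$, and let $x_*$ be its nearest anchor. Under $P_x$, an anchor $x_a$ at distance $\lambda$ from $x$ can be chosen only if

$$\langle Z_{\tau_k},x_a-x_*\rangle\ge\tau_k\big(\lambda^2-\Delta(x)^2\big)/2.$$

Since $|x_a-x_*|\le\lambda+\Delta(x)$, this has probability at most $\exp(-\tau_k(\lambda-\Delta(x))^2/8)$. With $t_k^2=48\ln q/\tau_k$, a union bound gives

$$P_x\big(|\hat x_k-x|>\Delta(x)+t_k\big)\le q^{-5}. \tag{13}$$

*Step 3: the parent.* Take a union bound over $k$ in Eq. (13). Transfer it to $X$ using Eq. (11), and to $x_J$ using Lemma 10(i). Outside an event of probability $C(\delta+1/q)$,

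$$|X-x_J|\le\Delta(X)+2t_k\qquad\text{for every }k\le K\text{ with }\tau_k\le T.$$

Use the largest such $k$. On the exceptional event, or if $T<1$, use $|X-x_J|\le2$. By Step 1,

$$\alpha_n\le C\mathcal J+4\Pr(T<1)+C\ell\Big(4^{-K}+\sum_{k<K}4^{-k}\Pr(T<\tau_{k+1})\Big)\le C\ell\mathcal J.$$

*Step 4: the drift.* Under $\tilde P$, the event $|\hat x_k-x_I|>t_k$ has probability at most $q^{-5}$. By Doob's inequality, its conditional probability given the path stays below $1/q$ at all times after $\tau_k$, except with probability $q^{-4}$.

Until that conditional probability reaches $1/q$, we have

$$|\tilde u-f(\hat x_k)|\le t_k+2/q\le2t_k.$$

The variation of $\tilde u$ accumulated between $\tau_k$ and that time therefore has potential at most $4t_k^2$ under $\tilde P$. By Eq. (7) and Lemma 10(i),

$$\mathcal U_{[\tau_k,\bar\tau]}\le C\ell^24^{-k}$$

outside an event of $Q$-probability $Cq^{-4}$.

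Split $A$ over the $K+2$ intervals $[0,1],[\tau_0,\tau_1],\dots,[\tau_K,\bar\tau]$, and apply Eq. (9) to each. On the first interval take $b=C\ell$, and on the last use $\mathbb E\,\mathcal E\le3$. By Eq. (12),

$$\beta_n\le C\ell\Big(\ell\,\mathbb E\,\mathcal E_{[0,1]}+\ell^2\sum_{k<K}4^{-k}\,\mathbb E\,\mathcal E_{[0,\tau_{k+1}]}+\ell^24^{-K}+\ell q^{-2}\Big)\le C\ell^3\mathcal J.\qquad\square$$

### C.3 Proof of Corollary 8

For (a), the integral in Thm. 7(c) is $O_{A,k}(q^{1-2/k})$, and the average is unbiased by Thm. 6.

For (b), the unit ball satisfies $\mathcal N(r)\le(C/r)^d$. Thm. 7(c) therefore gives $\mathcal V(g)=o(q)$ for every Lipschitz $g$. By Thm. 6,

$$\mathcal V(f)\le2\mathcal V(g)+4q\|f-g\|_{L^2(p)}^2.$$

Lipschitz functions are dense in $L^2(p)$, which completes the proof. □

## D PROOFS OF THE PROPOSITIONS

### D.1 Proof of Proposition 3

Let $P'$ be obtained from $P^\star$ by replacing $X$ with the readout. Then $H^2(P^\star,P')\le2e$. The laws $P'$ and $Q$ share their readout, so Girsanov's theorem gives

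$$H^2(P',Q)\le\mathrm{KL}(P'\,\|\,Q)=\tfrac12\,\mathbb E_{P^\star}\!\int_0^{\bar\tau}|\hat m-m^\star|^2.$$

Thus $H^2(P^\star,Q)\le\delta^\star$. By data processing, $H(P,P^\star)=H(p,p^\star)\le H(Q,P^\star)$. The triangle inequality gives $\delta\le4\delta^\star$.

For the grid, let $M(\tau)=\mathbb E_{P^\star}|X-m^\star_\tau|^2\le1$. Since $m^\star$ is a martingale, $\mathbb E|m^\star_\tau-m^\star_{\tau_k}|^2=M(\tau_k)-M(\tau)$. The error is therefore at most

$$\gamma\sum_k(1+\tau_k)\big(M(\tau_k)-M(\tau_{k+1})\big)\le\gamma\Big(1+\int_0^\infty M\Big).$$

The I-MMSE identity gives $\int_0^\infty M=2\operatorname{Ent}(p^\star)$ (Guo et al., 2005). □

### D.2 Proof of Proposition 9

**Part (a).** Write $\|z\|$ for the distance from $z$ to the integers. An integer-valued variable with mean $z$ has variance at least $\|z\|/2$.

For item $i$, take $b=\min\{q,\lfloor1/(2p_i)\rfloor\}$. Then $\|bp_i\|\ge\frac14\min\{1,qp_i\}$. Summing the inequality $\|ap_i\|+\|(a+b)p_i\|\ge\|bp_i\|$ over $1\le a\le q$ gives

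$$\frac1{2q}\sum_{a=1}^{2q}\|ap_i\|\ge\frac1{16}\min\{1,qp_i\}.$$

Hence, at some size $q'\le2q$, the item counts $N_i$ of every slate satisfy

$$\sum_i\operatorname{Var}N_i\ge\frac1{32}\sum_i\min\{1,qp_i\}.$$

The total count is constant. A uniformly random set $\mathcal C$ therefore has $\mathbb E_{\mathcal C}\mathcal V(\mathbf 1_{\mathcal C})=\frac14\sum_i\operatorname{Var}N_i$, and some set attains at least this value.

**Part (b).** The coordinate along $v$ follows a scalar ODE, which preserves order. A seed $z$ therefore yields the item $0$ exactly when $|\langle z,v\rangle|<c_0$, up to a null set, where $c_0$ is the upper quartile of the standard normal law. Let $N$ count these seeds, so that $\mathbb EN=q/2$ for every $v$.

Fix the seeds and draw $v$ uniformly from the sphere. Each term in the expansion of $(N-q/2)^2$ depends on a projection of $v$ onto at most two dimensions. Such a projection is within $C/d$ in total variation of the same projection of $v'\sim\mathcal N(0,I_d/d)$ (Diaconis & Freedman, 1987). Replacing $v$ by $v'$ thus changes the expectation by at most $Cq^2/d$.

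Symmetric slabs are nonnegatively correlated under a centered Gaussian law (Šidák, 1967). With $g_j=\Pr_{v'}(|\langle z^j,v'\rangle|<c_0)$, we obtain

$$\mathbb E_v(N-q/2)^2\ge\sum_jg_j(1-g_j)-Cq^2/d.$$

Each $g_j$ is a $C$-Lipschitz function of $|z^j|/\sqrt d$ that equals $1/2$ at $1$. Hence $\mathbb E\,g_j(1-g_j)\ge1/4-C/d$. Averaging over the seeds shows that some $v$ satisfies the claimed bound. □
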